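# Can We Afford Not to Know the Decomposition? A Regret Lower Bound Just Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models scale Bayesian optimisation to $d$ dimensions by writing the black-box as a sum of low-dimensional components. With $O(d)$ known pair-wise squared exponential components, regret $\tilde O(d\sqrt T)$ is attainable. We show that no algorithm can retain this rate when the decomposition is unknown and may contain cycles. Suppose that the interaction graph is a forest plus $s$ further edges, where $s$ lies between a large constant and $d^2$. Under Gaussian noise, every algorithm then has worst-case expected regret at least $d\,s^{1/4-o(1)}\sqrt T$ once $T$ exceeds an explicit polynomial in $d$. In particular, $d/5$ edges force regret $d^{5/4-o(1)}\sqrt T$. The construction combines Ruzsa–Szemerédi graphs with a parity lemma for adaptive Gaussian measurements. On the binary cube, with $s\le d$ and polynomial horizons $T\ge d^8$, the bound is tight up to subpolynomial factors for functions with at most $d^{\sqrt s}$ near-optimal points. Without that restriction, a gap to the general upper bound $\tilde O(d^{3/2}\sqrt T)$ remains.

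## 1. Introduction

Decomposition methods are a standard route to high-dimensional Bayesian optimisation (BO). They model the black-box as a sum of components, each acting on a few dimensions (Kandasamy et al., 2015; Rolland et al., 2018; Han et al., 2021). The decomposition is rarely known, so it is usually fitted to the data collected during optimisation.

Ziomek & Bou-Ammar (2023) observed that such data describe the function only locally and can mislead the fit. They let an adversary choose the decomposition and proposed drawing a random tree at every round. Their regret bound has an estimation term, governed by information gain, and a term for the mismatch between the surrogate and the black-box. With $O(d)$ pair-wise components, the estimation term is $\tilde O(d\sqrt T)$. This estimate uses only the number of components and does not depend on whether they form a tree.

The natural target for improving their result is therefore to remove the mismatch term and keep $\tilde O(d\sqrt T)$. There are reasons to think this possible. Uniformly random queries recover a sparse pair-wise function on the binary cube almost as quickly as if its graph were known. Adaptive algorithms also attain $\tilde O(d\sqrt T)$ for rank-one quadratic rewards, although these lie in a feature space of dimension $d^2$ (Lattimore & Hao, 2021; Huang et al., 2021). To our knowledge, the best previous lower bound for $O(d)$ unknown pair-wise components is the $\Omega(d\sqrt T)$ bound of linear bandits (Dani et al., 2008).

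**Contributions:** We prove that this target cannot be reached once cycles are allowed. Our results concern squared exponential components, unit Gaussian noise and horizons above a fixed polynomial in $d$. They apply to every algorithm, whether it learns decompositions, samples them or uses none.

- For a forest plus $s$ edges, with $s$ between a large constant and $d^2$, the minimax regret is at least $d\,s^{1/4-o(1)}\sqrt T$ (Theorem 4.1). Hence $d^{c}$ additional edges, for any fixed $c\in(0,1]$, already make ignorance of the decomposition cost a polynomial factor.
- Graphs with $d/5$ edges, the number used in the experiments of Ziomek & Bou-Ammar, force regret $d^{5/4-o(1)}\sqrt T$ (Corollary 4.2).
- On the binary cube, for functions with at most $d^{r}$ near-optimal points and $r^2\le s\le d$, the minimax regret is $d\sqrt{rT}$ up to logarithmic and $r^{o(1)}$ factors (Theorem 4.6). On this class, a model containing all pairs of dimensions is essentially optimal.

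## 2. Background

### 2.1. Bayesian Optimisation and Regret

We maximise $f:\mathcal X\to\mathbb R$, where $\mathcal X$ is $[0,1]^d$ or $\{0,1\}^d$. At round $t$, a possibly randomised algorithm selects $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. The cumulative regret, and the minimax regret over a class $\mathcal F$, are

$$
R_T=\sum_{t=1}^T\Big(\max_{\mathcal X} f-f(x_t)\Big),\qquad
\mathcal R_T(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\mathbb E R_T .
$$

We fix a length scale $\ell$ and write $k(z,z')=\exp(-(z-z')^2/(2\ell^2))$. For a set $c$ of dimensions, $\|\cdot\|_c$ is the norm of the reproducing kernel Hilbert space (RKHS) of $\prod_{i\in c}k(x_i,x_i')$. Throughout, $C$ denotes an absolute constant and $C_\ell$ a constant depending only on $\ell$. Both may change between occurrences.

### 2.2. Decompositions Beyond Trees

**Definition 2.1.** *A pair-wise decomposition $g$ consists of the $d$ singletons and a set of pairs of dimensions, called edges. Its surplus is the least number of edges whose deletion leaves no cycle.*

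Tree-based decompositions are those of surplus zero. Let

$$
\mathcal F(g)=\Big\{\sum_{c\in g}f_c(x_{[c]}) : \sum_{c\in g}\|f_c\|_c\le1\Big\},
$$

and let $\mathcal F_s$ be the union of $\mathcal F(g)$ over all $g$ of surplus at most $s$. This normalisation implies both constraints that Ziomek & Bou-Ammar place on their adversary: the RKHS norm of $f$ and the sum $\sum_c\|f_c\|_\infty$ are at most one.

**The Mismatch Bound:** Theorem 4.1 of Ziomek & Bou-Ammar (2023) states that, with probability at least $1-\delta$,

$$
R_T=O\Big(\sqrt{T\gamma_T}\Big(B+\sqrt{\log(1/\delta)+\gamma_T}+\sum_{t\le T}\epsilon_t\Big)\Big).\tag{1}
$$

Here $B$ is a norm bound, $\gamma_T$ is the maximum information gain and $\epsilon_t$ is the mismatch at round $t$. A fixed decomposition with $O(d)$ edges has $\gamma_T=O(d\log^3T)$, with or without cycles (Srinivas et al., 2010; Krause & Ong, 2011). We use (1) only for comparison.

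**Known Decompositions:** The following benchmark is a standard consequence of linear bandit theory. We prove it in Appendix A.1.

**Proposition 2.2.** *If $g$ has $E$ edges and $T\ge2$, then $\mathcal R_T(\mathcal F(g))\le C_\ell\sqrt{d(d+E)T}\,\log^{3/2}T$.*

A known decomposition of surplus $s\le d$ thus costs $\tilde O(d\sqrt T)$. Taking $g$ to contain all pairs gives $\mathcal R_T(\mathcal F_s)=\tilde O(d^{3/2}\sqrt T)$ for every $s$.

## 3. Hiding a Decomposition

This section motivates the construction. Apart from Proposition 3.1, its arguments are informal and are not used in the proofs.

### 3.1. Challenges to a Lower Bound

A learner that ignores regret has little difficulty, because a uniformly random query carries information about every pair of dimensions. We record this standard fact and prove it in Appendix A.2.

**Proposition 3.1.** *Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $f\in\mathcal F_s$. From $n$ uniform queries one can compute $\hat f$ such that, with probability at least $1-\delta$,*

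$$
\|\hat f-f\|_\infty\le C(d+s)\sqrt{\log(d/\delta)/n}.
$$

A hard function must therefore make informative queries expensive. Pair-wise penalties along a path can force its binary values to read $1\cdots10\cdots0$. The path then behaves like one variable, whose *position* is the number of ones. Four edges between two paths can reward a single pair of positions.

Split the dimensions into $2m$ paths and pair them into $m$ *tasks*. Each task is a bandit with about $(d/m)^2$ arms and costs regret of order $(d/m)\sqrt T$. The total is of order $d\sqrt T$ for every $m$. The usual multi-task lower bound for sparse linear bandits therefore gives no separation here.

### 3.2. What Makes a Decomposition Hard to Learn?

We reuse the same paths in $N$ different pairings, called *regimes*, and make one regime better than the rest. If the regimes have to be searched separately, the regret grows by a factor $\sqrt N$. With $m\approx N$, this uses about $N^2$ surplus edges, which suggests the factor $s^{1/4}$. The learner has two shortcuts that we must remove.

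**Exploring Regimes Together:** A query tests all pairs of active paths, including tasks of other regimes. We prevent this by choosing the regimes to be *induced* matchings of a common graph.

**Counting Without Finding:** If the best regime contains more rewards, the learner can recognise it from their frequency, long before locating most of them. We therefore give all regimes the same expected number of rewards. Each task has an odd number in the best regime and an even number elsewhere. A task can collect only one reward at a time, and only even tasks can be empty. Parity thus changes the optimal value while being very hard to measure.

## 4. The Cost of an Unknown Decomposition

**Theorem 4.1.** *There is an absolute constant $s_0$ such that the following holds on both $[0,1]^d$ and $\{0,1\}^d$. If $s_0\le s\le d^2$ and $T\ge C_\ell\,d^4(d+s)^2\sqrt s$, then*

$$
\mathcal R_T(\mathcal F_s)\ \ge\ d\,s^{1/4}\,e^{-C\sqrt{\log s}}\,\sqrt T .
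$$

*Proof.* (Sketch) The complete proof is in Appendix A.5. Run the algorithm on a function whose tasks are all even. Unless its regret is already large, it pays little penalty, so some regime receives only an $O(1/N)$ share of its measurements. Make that regime odd. By the parity lemma below, the algorithm is still likely to neglect it, although it is now the best. ∎

For $s\le d$, the condition on the horizon holds once $T\ge C_\ell d^{13/2}$. The next result is proven in Appendix A.6.

**Corollary 4.2.** *For sufficiently large $d$ and $T\ge C_\ell d^{13/2}$, the minimax regret over pair-wise decompositions with at most $d/5$ edges is at least $d^{5/4}e^{-C\sqrt{\log d}}\sqrt T$.*

Each of these decompositions has information gain $O(d\log^3T)$. Consequently, no algorithm can satisfy (1) on this class with the mismatch term removed and $\gamma_T$ taken from the true decomposition.

### 4.1. The Hard Functions

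A family of matchings is *induced* if the matchings are edge-disjoint and no edge of one has both endpoints among the vertices of another. We use the following classical result, whose construction is recalled in Appendix A.3.

**Lemma 4.3** (Behrend, 1946; Ruzsa & Szemerédi, 1978). *For every $N\ge2$, there is an induced family $M_1,\dots,M_N$ on $5N$ vertices in which each matching has $m$ edges, where $Ne^{-C\sqrt{\log N}}\le m\le N$.*

Set

$$
L=\big\lceil\sqrt{\log s}\,\big\rceil,\qquad N=\Big\lfloor\frac{\sqrt s}{6L}\Big\rfloor,\qquad q=\Big\lfloor\frac{d}{6NL}\Big\rfloor,\qquad Q=Lq.
$$

Since $6NL\le\sqrt s\le d$, we have $q\ge d/(12NL)$ and $6NQ\le d$. Take the matchings of Lemma 4.3. We call $M_j$ regime $j$, call its edges tasks, and write $V_j$ for its vertex set.

**The Penalty:** For each of the $5N$ vertices $u$, use coordinates $x_{u,1},\dots,x_{u,Q}$, which form path $u$. For each regime $j$, use a selector coordinate $x_j$. This takes at most $6NQ\le d$ coordinates, and the others have no effect. Define

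$$
J(x)=\sum_u\sum_{a<Q}x_{u,a+1}(1-x_{u,a})
+\Big(1-\sum_jx_j+2\sum_{j<j'}x_jx_{j'}\Big)
+\sum_j\sum_{u\notin V_j}x_jx_{u,1}.
$$

At a binary point, the middle term equals $(1-\sum_jx_j)^2$, so all three terms are non-negative integers. We call a binary point *feasible* if $J$ vanishes there. This means that exactly one selector $j$ is on, every path is non-increasing, and all paths outside $V_j$ are zero.

**The Rewards:** Put $p_{u,a}(x)=x_{u,a}-x_{u,a+1}$, with $x_{u,Q+1}=0$. At a feasible point, $p_{u,a}$ indicates that path $u$ has position $a$. Split $\{1,\dots,Q\}$ into disjoint sets $I_1,\dots,I_L$ of size $q$. For a task $e=(u,v)$ and $i\le L$, define $w_{e,i}(x)\in\mathbb R^{q^2}$ by

$$
w_{e,i}(x)[a,b]=p_{u,a}(x)\,p_{v,b}(x),\qquad (a,b)\in I_i^2 .
$$

Each task has hidden bits $\sigma_{e,i}\in\{0,1\}$ and hidden locations $\theta_{e,i}\in I_i^2$. For weights $\kappa,\lambda>0$, let

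$$
h(x)=\sum_e\sum_{i=1}^L\sigma_{e,i}\,w_{e,i}(x)[\theta_{e,i}],\qquad
F(x)=\kappa h(x)-\lambda\big(J(x)-1\big).
$$

Then $F$ is a multilinear polynomial of degree two with no constant term.

**Passing to the Kernel:** The function $k(z,1)-k(0,1)k(z,0)$ lies in the RKHS of $k$, vanishes at zero and is positive on $(0,1]$. Let $\psi$ be this function divided by its maximum over the one-dimensional domain. Then $\psi$ takes values in $[0,1]$ and attains both endpoints. We set

$$
f(x)=F\big(\psi(x_1),\dots,\psi(x_d)\big),\qquad \lambda=\frac1{2\|\psi\|^2(d+s)} .
$$

We analyse $F$ on all of $[0,1]^d$. Given $x$, let $X$ have independent Bernoulli coordinates with mean $x$. Let $\pi_j(x)$ be the probability that $X$ is feasible with selector $j$, so that $\sum_j\pi_j(x)\le1$. The *exposure* of regime $j$ is

$$
\chi_j(x)=\pi_j(x)+3QJ(x),
$$

which does not depend on the hidden variables. Finally, let $n_j$ be the number of tasks in $M_j$ with at least one non-zero bit. The following properties are proven in Appendix A.3.

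**Lemma 4.4.** *Suppose $d\kappa m\le\lambda$. For all bits and locations, and all $x\in[0,1]^d$:*

*(a) $f\in\mathcal F_s$ and $\max f=\max F$;*

*(b) $\displaystyle \max F-F(x)\ge\kappa\Big(\max_jn_j-\sum_jn_j\pi_j(x)\Big)+\frac\lambda2J(x)$;*

*(c) $\|w_{e,i}(x)\|_2^2\le\chi_j(x)$ for every $e\in M_j$ and $i\le L$.*

### 4.2. Analysing Adaptive Learners

By part (c), a regime with little total exposure reveals little about any one of its bits. The next lemma shows that it reveals exponentially less about their parity.

**Lemma 4.5.** *Let $\sigma\in\{0,1\}^L$, and let $\theta_1,\dots,\theta_L$ be independent, uniform on $\{1,\dots,K\}$ and independent of $\sigma$. In each of $T$ rounds, a learner adaptively chooses $w_{t,1},\dots,w_{t,L}\in\mathbb R^K$ and observes $\kappa\sum_i\sigma_iw_{t,i}[\theta_i]$ plus independent $\mathcal N(0,1)$ noise. Suppose that $\sum_t\|w_{t,i}\|_2^2\le W$ for each $i$ on every run. Then the laws of the transcript when $\sigma$ is a uniform even string and a uniform odd string differ in total variation by at most*

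$$
\big(L\kappa^2W/K\big)^{L/2}.
$$

*Proof.* (Sketch) Split each observation into $L$ observations with independent noise. The difference between the two densities then factors over the bits. We dominate each factor by a non-negative martingale with a small initial value, and the product of these martingales is again a martingale. Details are in Appendix A.4. ∎

### 4.3. When the All-Pairs Model is Optimal

Ziomek & Bou-Ammar prefer trees to the decomposition containing every pair, which has larger information gain. On a subclass containing our hard functions, the larger model cannot be substantially improved.

Let $\mathcal X=\{0,1\}^d$. Write $\mathcal F_{s,r}$ for the functions in $\mathcal F_s$ that have at most $d^{r}$ points whose value is within $1/(d\log d)$ of the maximum.

**Theorem 4.6.** *Let $d\ge C_\ell$, let $r$ be an integer with $s_0\le r^2\le s\le d$, and let $T\ge d^8$. Then*

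$$
d\sqrt{rT}\,e^{-C\sqrt{\log r}}\ \le\ \mathcal R_T(\mathcal F_{s,r})\ \le\ C\,d\sqrt{rT\log T}.
$$

*If the decomposition is known, expected regret $C\sqrt{drT\log T}$ is attainable.*

*Proof.* (Sketch) A preliminary phase locates the near-optimal points. Linear bandit elimination with all pair-wise features then gives the upper bound. The hard functions with surplus $r^2$ give the lower bound. See Appendix A.7. ∎

At polynomial horizons, knowing the decomposition therefore saves a factor of at least $d^{1/2-o(1)}$ on this class. Knowing only that it is sparse saves at most $d^{o(1)}$ over the all-pairs rate.

## 5. Related Work

**Decomposition methods** learn additive structure by likelihood (Kandasamy et al., 2015; Rolland et al., 2018; Han et al., 2021) or sample it (Ziomek & Bou-Ammar, 2023). We take the adversarial formulation, and the idea that locally collected data can hide interactions, from the last of these papers. The kernel lower bounds of Scarlett et al. (2017) treat the dimension as a constant.

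**Graph-structured bandits** were studied by Amin et al. (2011), who assume a known graph and raise the problem of learning it. Cortes et al. (2026) obtain a lower bound for graph-structured objectives from independent cliques. Unknown graphs also arise in bandits with network interference (Agarwal et al., 2024; Gleich et al., 2026; Wang et al., 2026), whose reward models are specified per node. Our learner sees a single value of a pair-wise function.

**Sparse linear bandits** have regret $\tilde O(\sqrt{SDT})$ with $S$ non-zero coefficients among $D$ features (Abbasi-Yadkori et al., 2012). The matching lower bound uses a specially designed multi-task action set (Lattimore & Szepesvári, 2020, Chapter 24). Our features are constrained to be products of $d$ coordinates, and Section 3.1 explains why that construction then gives only $d\sqrt T$. Informative but costly actions also drive the lower bound of Hao et al. (2020).

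**Lower bound techniques** supply our ingredients. Encoding a variable by a monotone path is standard (Ishikawa, 2003; Chancellor, 2019). Hiding one special induced matching among many is used in streaming lower bounds (Goel et al., 2012), including in combination with parity gadgets (Assadi & Behnezhad, 2021). Matching low-order moments while changing the number of empty classes is familiar from support-size estimation (Raskhodnikova et al., 2009). Lemma 4.5 is a Gaussian analogue of the XOR lemma for decision trees with separate query budgets (Shaltiel, 2003). Our contribution is to realise these ideas in a pair-wise function that is close to a tree and to derive the resulting regret bounds.

## 6. Discussion & Future Work

The number of components controls the usual regret bound when a decomposition is known. We have shown that this bound does not survive when the decomposition is unknown: for $s\le d$, adding $s$ edges to a forest costs a factor $s^{1/4-o(1)}$, up to logarithms. No rule for learning or sampling decompositions can avoid this cost.

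Our results have three limits. First, they give no separation for exact trees, since the construction needs cycles. Second, they concern cumulative regret at long polynomial horizons. Proposition 3.1 shows that simple regret $\tilde O(d/\sqrt T)$ remains attainable on the binary cube when $s\le d$. Third, for the full class $\mathcal F_d$, we locate the exponent of $d$ only between $5/4$ and $3/2$. By Theorem 4.6, a larger exponent on the binary cube at horizons $T\ge d^8$ would require functions with many more near-optimal points than ours. Whether $\tilde O(d\,s^{1/4}\sqrt T)$ is attainable on all of $\mathcal F_s$ is open.

## A. Proofs of Theoretical Results

Our upper bounds use the following result (Lattimore & Szepesvári, 2020, Theorem 22.1). For a linear bandit with a finite action set $\mathcal A\subset\mathbb R^D$, bounded mean rewards and unit Gaussian noise, phased elimination satisfies

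$$
\mathbb ER_T\le C\sqrt{DT\log(|\mathcal A|T)}.\tag{2}
$$

### A.1. Proof of Proposition 2.2

Write $k(z,z')=\sum_{i\ge0}e_i(z)e_i(z')$, where $e_i(z)=e^{-z^2/(2\ell^2)}(z/\ell)^i/\sqrt{i!}$. On $[0,1]$, we have $\sum_{i\ge n}e_i(z)^2\le2^{-n}e^{2/\ell^2}$. Since $\sum_c\|f_c\|_c\le1$, truncating every coordinate at $n=\lceil C_\ell\log T\rceil$ changes $f$ by at most $T^{-2}$ uniformly. The truncated function is linear in at most $(d+E)n^2$ known features.

The function $f$ is $C_\ell$-Lipschitz in the maximum norm. On $[0,1]^d$, restricting to a grid with $T+1$ points per axis therefore adds at most $C_\ell$ to the regret. Apply (2) to the truncated function on this grid, or on $\{0,1\}^d$.

By Pinsker's inequality, the transcripts under $f$ and its truncation differ by at most $T^{-3/2}$ in total variation. The expected regrets thus differ by at most a constant. ∎

### A.2. Proof of Proposition 3.1

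The Fourier–Walsh expansion of $f$ has degree at most two and at most $2d+s$ non-zero coefficients. Estimate every coefficient of degree at most two by its empirical average. Since $|f|\le1$, the summands are sub-Gaussian with an absolute constant. With probability at least $1-\delta$, all errors are at most $\tau=C\sqrt{\log(d/\delta)/n}$.

Discard the estimates of magnitude at most $\tau$. Zero coefficients are then recovered exactly, and each other coefficient has error at most $2\tau$. Hence $\|\hat f-f\|_\infty\le2\tau(2d+s)$. ∎

### A.3. Proofs of Lemmas 4.3 and 4.4

**Lemma 4.3.** Behrend (1946) gives a set $A\subseteq\{1,\dots,N\}$ of size $m\ge Ne^{-C\sqrt{\log N}}$ with no non-trivial three-term arithmetic progression. Take disjoint copies of $\{1,\dots,2N\}$ and $\{1,\dots,3N\}$, and set

$$
M_j=\{(j+\alpha,\ j+2\alpha):\alpha\in A\}.
$$

Suppose that an edge $(j'+\alpha',j'+2\alpha')$ of $M_{j'}$ has both endpoints in $V_j$. It then equals $(j+\alpha,j+2\beta)$ for some $\alpha,\beta\in A$. Subtracting the two coordinates gives $\alpha+\alpha'=2\beta$. Hence $\alpha=\alpha'=\beta$ and $j'=j$. ∎

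**Lemma 4.4(a).** The edges along the paths form a forest. The remaining edges number at most $N^2/2$ between selectors, $5N^2$ between selectors and paths, and $4LNm$ in $h$. Their total is at most $10LN^2\le s$.

The assumption $d\kappa m\le\lambda$ and the inequality $2LN\le d$ give

$$
\kappa LNm\le\lambda/2.\tag{3}
$$

The absolute coefficients of $J-1$ sum to at most $10NQ+6N^2\le2d+s$. Those of $\kappa h$ sum to at most $4\kappa LNm\le2\lambda$. So those of $F$ sum to at most $2\lambda(d+s)$.

After substituting $\psi$, each monomial has RKHS norm at most $\|\psi\|^2$, because $\|\psi\|\ge\sup|\psi|=1$. Thus $\sum_c\|f_c\|_c\le1$. Finally, a multilinear function attains its maximum over the cube at a vertex, and $\psi$ attains both $0$ and $1$. Hence $\max f=\max F$.

**Lemma 4.4(b).** Let $X$ be feasible with selector $j$. A task outside $M_j$ has an endpoint outside $V_j$, so it contributes zero to $h(X)$. A task in $M_j$ contributes at most one, since the sets $I_i$ are disjoint, and contributes zero if all its bits vanish. Thus $h(X)\le n_j$. The tasks of $M_j$ use disjoint paths, so equality is attainable. It follows that

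$$
\max F\ge\lambda+\kappa\max_jn_j .
$$

If $X$ is binary and infeasible, then $J(X)\ge1$ and $|h(X)|\le LNm$. By (3), $F(X)\le\lambda-\lambda J(X)/2$.

Now let $X$ be the independent rounding of $x$. Multilinearity gives $F(x)=\mathbb EF(X)$ and $J(x)=\mathbb EJ(X)$. Therefore

$$
F(x)\le\lambda+\kappa\sum_jn_j\pi_j(x)-\frac\lambda2J(x),
$$

which proves (b).

**Lemma 4.4(c).** Let $e=(u,v)\in M_j$. If $X$ is feasible with selector $j$, then $\|w_{e,i}(X)\|_2^2\le1$. If $X$ is feasible with another selector, one of the paths $u,v$ is zero, so $w_{e,i}(X)=0$.

Suppose that $X$ is infeasible. At most $J(X)$ of the values $p_{u,a}(X)\in\{-1,0,1\}$ equal $-1$, and these values sum over $a$ to $X_{u,1}\le1$. Hence at most $1+2J(X)\le3J(X)$ of them are non-zero. This gives $\|w_{e,i}(X)\|_2^2\le3QJ(X)$.

Every entry of $w_{e,i}$ is multilinear, so Jensen's inequality yields

$$
\|w_{e,i}(x)\|_2^2\le\mathbb E\|w_{e,i}(X)\|_2^2\le\pi_j(x)+3QJ(x).\qquad∎
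$$

### A.4. Proof of Lemma 4.5

Put $\eta^2=L\kappa^2W/K$. By conditioning on its random seed, we may assume that the learner is deterministic. Generate each observation as $\sum_iy_{t,i}$, where

$$
y_{t,i}=\kappa\sigma_iw_{t,i}[\theta_i]+\xi_{t,i}
$$

and the $\xi_{t,i}$ are independent $\mathcal N(0,1/L)$. It suffices to bound the total variation distance for the larger transcript $(y_{t,i})_{t,i}$.

Let $\mathbb P_\varnothing$ be its law when $\sigma=0$. Define

$$
\Lambda^\theta_{t,i}=\prod_{t'\le t}\exp\Big(L\kappa\,w_{t',i}[\theta]\,y_{t',i}-\frac{L\kappa^2}2w_{t',i}[\theta]^2\Big),\qquad
\Lambda_{t,i}=\frac1K\sum_{\theta=1}^K\Lambda_{t,i}^\theta .
$$

The locations are independent, so for a fixed $\sigma$ the transcript has density $\prod_i(\Lambda_{T,i})^{\sigma_i}$ with respect to $\mathbb P_\varnothing$. The even density minus the odd density is therefore $2^{1-L}\prod_i(1-\Lambda_{T,i})$. The total variation distance equals

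$$
2^{-L}\,\mathbb E_\varnothing\prod_{i=1}^L|1-\Lambda_{T,i}|.\tag{4}
$$

Define

$$
\Psi_{t,i}=\Lambda_{t,i}-1-\frac1K\sum_\theta\log\Lambda^\theta_{t,i}
+\frac{L\kappa^2}{2K}\Big(W-\sum_{t'\le t}\|w_{t',i}\|_2^2\Big).
$$

Expanding the logarithms cancels the quadratic terms and gives

$$
\Psi_{t,i}=\Lambda_{t,i}-1-\frac{L\kappa}K\sum_{t'\le t}y_{t',i}\sum_\theta w_{t',i}[\theta]+\frac{\eta^2}2 .
$$

Under $\mathbb P_\varnothing$, both $\Lambda_{t,i}$ and $\Psi_{t,i}$ are thus martingales, with initial values $1$ and $\eta^2/2$. Jensen's inequality and the budget constraint give

$$
\Psi_{t,i}\ge\Lambda_{t,i}-1-\log\Lambda_{t,i}\ge\big(\sqrt{\Lambda_{t,i}}-1\big)^2 .
$$

Using $(1+\sqrt\Lambda)^2\le2(1+\Lambda)$ and then the arithmetic–geometric mean inequality, we obtain

$$
|1-\Lambda_{t,i}|\le\sqrt{2(1+\Lambda_{t,i})\Psi_{t,i}}
\le\frac\eta2(1+\Lambda_{t,i})+\frac{\Psi_{t,i}}\eta=:Z_{t,i}.
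$$

Each $Z_{t,i}$ is a non-negative martingale starting at $3\eta/2$. Given the transcript before round $t$, it depends only on $y_{t,i}$, and $y_{t,1},\dots,y_{t,L}$ are independent under $\mathbb P_\varnothing$. Hence $\prod_iZ_{t,i}$ is a martingale. Expression (4) is at most $2^{-L}(3\eta/2)^L\le\eta^L$. ∎

### A.5. Proof of Theorem 4.1

**Parameters.** Set

$$
W=\frac{16T}N,\qquad \eta=(8m)^{-1/L},\qquad \kappa=\frac{\eta q}{\sqrt{LW}},\qquad \Delta=2^{-L}\kappa m .
$$

Both $N$ and $m2^{-L}$ are $s^{1/2-o(1)}$. We choose $s_0$ so that $s\ge s_0$ implies

$$
N\ge32\qquad\text{and}\qquad N\exp(-m2^{-L}/4)\le1/8 .
$$

We have $\kappa m\le Nq\sqrt{N/T}\le d\sqrt{N/T}$. Taking $C_\ell=4\|\psi\|^4$ in the condition on $T$ therefore gives $d\kappa m\le\lambda$. Lemma 4.4 applies, and

$$
6NQ\Delta\le\lambda.\tag{5}
$$

A query to $f$ is a query to $F$ at a point of $[0,1]^d$, with the same regret. We may thus let the algorithm query $F$ anywhere in $[0,1]^d$. Fix an algorithm, and let $\mathcal R$ be its largest expected regret over all bits and locations. We show that $\mathcal R\ge\Delta T/4$. We may assume $\mathcal R\le\Delta T$, since otherwise there is nothing to prove.

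**Priors.** Draw all locations independently and uniformly. Under $\mathbb P_0$, each task independently receives a uniform bit string of even parity. Under $\mathbb P_j$, the tasks of $M_j$ instead receive uniform strings of odd parity. We use the same symbols for the resulting laws of the whole interaction.

**Step 1: some regime is neglected.** By Lemma 4.4(b), each round incurs regret at least $\lambda J(x_t)/2$. Hence $\mathbb E_0\sum_tJ(x_t)\le2\Delta T/\lambda$. Together with (5), this gives

$$
\frac1N\sum_j\mathbb E_0\sum_t\chi_j(x_t)\le\frac TN+\frac{6Q\Delta T}\lambda\le\frac{2T}N .
$$

Fix a regime $j$ whose expected exposure is at most $2T/N$, and let $\mathcal E=\{\sum_{t\le T}\chi_j(x_t)\le W\}$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge7/8$.

**Step 2: it remains neglected when it is odd.** Stop the algorithm just before any query that would take its total exposure to regime $j$ above $W$. Since $\chi_j\ge0$, the event $\mathcal E$ is exactly the event that it is never stopped.

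Pass from $\mathbb P_0$ to $\mathbb P_j$ by changing the parity of the $m$ tasks of $M_j$ one at a time. Consider two consecutive priors, which differ at a task $e$. Condition on the bits and locations of all other tasks, whose law is the same under both. Each observation is then a known function of the query, plus

$$
\kappa\sum_i\sigma_{e,i}\,w_{e,i}(x_t)[\theta_{e,i}]
$$

and standard Gaussian noise.

The stopped algorithm is therefore a learner as in Lemma 4.5, with $K=q^2$ and with zero vectors after stopping. By Lemma 4.4(c), it respects the budget $W$ on every run. The probability of $\mathcal E$ thus changes by at most $(L\kappa^2W/q^2)^{L/2}=\eta^L=1/(8m)$. Summing over the $m$ changes gives $\mathbb P_j(\mathcal E)\ge3/4$.

**Step 3: neglecting it is costly.** Under $\mathbb P_j$ we have $n_j=m$, since an odd string is non-zero. For $j'\ne j$, the number $m-n_{j'}$ of empty tasks is binomial with parameters $m$ and $2^{1-L}$. By the Chernoff bound, it is below $m2^{-L}$ with probability at most $\exp(-m2^{-L}/4)$.

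With $\mathbb P_j$-probability at least $5/8$, the event $\mathcal E$ therefore holds and $n_{j'}\le m(1-2^{-L})$ for every $j'\neq j$. In that case, Lemma 4.4(b) and $\pi_j\le\chi_j$ give

$$
R_T\ge\Delta\sum_t\big(1-\pi_j(x_t)\big)\ge\Delta(T-W)\ge\frac{\Delta T}2 .
$$

Regret is non-negative, so $\mathcal R\ge\mathbb E_jR_T\ge\Delta T/4$.

**Step 4: evaluating the bound.** Using $q\ge d/(12NL)$, we get

$$
\frac{\Delta T}4=\frac{\eta\,2^{-L}}{16\sqrt L}\,mq\sqrt{NT}
\ \ge\ \frac{\eta\,2^{-L}}{192\,L^{3/2}}\cdot\frac mN\cdot d\sqrt{NT}.
$$

Each of $\eta$, $2^{-L}$, $1/L$ and $m/N$ is at least $e^{-C\sqrt{\log s}}$, and $N\ge\sqrt s/(12L)$. The theorem follows. ∎

### A.6. Proof of Corollary 4.2

Apply Theorem 4.1 on $d'=\lfloor d/10\rfloor$ coordinates with surplus $s=d'$, and let the function ignore the remaining coordinates. The decomposition has at most $d'+s\le d/5$ edges. The condition on the horizon follows from $T\ge C_\ell d^{13/2}$, and constant factors are absorbed into the exponential term. ∎

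### A.7. Proof of Theorem 4.6

Write $\rho=1/(d\log d)$.

**Lower bound.** Use the construction with surplus $r^2$. The condition on $T$ in Theorem 4.1 holds because $r^2\le d$, $T\ge d^8$ and $d\ge C_\ell$. On the binary cube, $\psi(0)=0$ and $\psi(1)=1$, so $f=F$.

By Lemma 4.4(b), every infeasible point has regret at least $\lambda/2\ge1/(8\|\psi\|^2d)$, which exceeds $\rho$ for $d\ge C_\ell$. The number of feasible points is

$$
N(Q+1)^{2m}\le d^{3N}\le d^{r}.
$$

All the hard functions therefore lie in $\mathcal F_{s,r}$, and Appendix A.5 gives the bound.

**Upper bounds.** Make $T_0=\lceil Cd^4\log^2d\,\log T\rceil$ uniform queries. For $T\ge d^8$ and large $d$, we have $T_0\le\sqrt{dT}$. By Proposition 3.1, $\|\hat f-f\|_\infty\le\rho/4$ with probability at least $1-1/T$. On this event, the set

$$
\mathcal A=\{x:\hat f(x)\ge\max\hat f-\rho/2\}
$$

contains a maximiser of $f$ and only points within $\rho$ of the maximum. Hence $|\mathcal A|\le d^r$.

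Run phased elimination on $\mathcal A$ for the remaining rounds. Using all monomials of degree at most two gives $D\le d^2$. If the decomposition is known, $D\le2d+s\le3d$ features suffice. In either case, (2) bounds the expected regret by

$$
2T_0+2+C\sqrt{DT(r\log d+\log T)},
$$

which gives both upper bounds. ∎
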